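\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\renewcommand{\labelenumi}{(\alph{enumi})}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\sloppy

\title{Sharp Lower Bounds for the Probability\\ That a Sum of Independent Bounded Random Variables Exceeds Its Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a sum of independent $[0,1]$-valued random variables, let $v$ be its variance, and let $t \ge 0$. We prove that $\Pr[X > E[X]+t]$ is at least the Poisson probability $\Pr[\Poi(v) > v+t]$ if $v \ge (t+1)(t+2)$ and $v+t$ is an integer. It is at least $\Pr[\Poi(v) < v-t]$ if $v \le t(t-3)$ and $v-t$ is an integer. Both reverse Chernoff bounds are best possible. Written in terms of the gamma distribution, they remain valid without the integrality assumptions. For each $v$, they then cover all $t \ge 0$ outside an interval of length less than four around $\sqrt v$. In particular, if $v \ge 2$, then $X$ strictly exceeds its expectation with probability at least $1-5e^{-2}$ and at least $\frac12 - \frac{2}{3\sqrt{2\pi v}}$, and both constants are optimal.
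\end{abstract}

\section{Introduction}

Let $X = X_1 + \dots + X_n$, where $X_1,\dots,X_n$ are independent random variables with values in $[0,1]$. We call such an $X$ a \emph{bounded sum}. Chernoff bounds say that $X$ rarely lies far above its expectation. In learning theory and in the analysis of randomized algorithms one also needs the converse, that is, a guarantee that $X$ does exceed $E[X]$, or $E[X]+t$, with a certain probability.

For the binomial distribution, such guarantees were proven by Rigollet and Tong~\cite{RT}, Greenberg and Mohri~\cite{GM}, and Pelekis and Ramon~\cite{PR}. Our starting point is the following result.

\begin{theorem}[Doerr~\cite{Doerr}]\label{tdoerr}
Let $X \sim \Bin(n,p)$. If $\ln(\frac43)/n \le p < 1$, then $\Pr[X > E[X]] \ge \frac14$. If $\frac1n \le p < 1$ and $k = \lfloor np\rfloor$, then
\[\Pr[X > E[X]] > \frac12 - \sqrt{\frac{n}{2\pi k(n-k)}}.\]
If $\frac1n \le p < 1-\frac1n$, then $\Pr[X > E[X]+1] \ge 0.0370$.
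\end{theorem}

The binomial case was studied further in~\cite{PinBin,Wiklund}. Recent work treats hypergeometric and other discrete log-concave distributions~\cite{AP,AKKP}. All these arguments use that $X$ is integer-valued with a regular probability mass function.

A general bounded sum has no such structure. It may also be almost constant, so a lower bound has to depend on the variance $v = \Var[X]$. This leads to the following question: \emph{given $v$ and $t$, how small can $\Pr[X > E[X]+t]$ be?}

The answers known to us come from normal approximation. The Berry--Esseen theorem with Shevtsova's constant~\cite{Shevtsova} gives $\Pr[X > E[X]] \ge \frac12 - 0.5583/\sqrt v$. For Bernoulli summands, Mattner~\cite{Mattner} lowered the constant to $0.3440$, see also~\cite[(6)]{AKKP}. For larger $t$, there are lower bounds by Feller~\cite{Feller}, Nagaev~\cite{Nagaev}, and Fan, Grama, and Liu~\cite{FGL}. These bounds have error terms and do not identify the worst case. The recent proofs of the conjectures of Feige and Samuels~\cite{Fu,NW,Ling} do give exact worst cases, but for a different problem. There the variance is unconstrained and the event of interest contains a neighborhood of the expectation.

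In this work, we show that the worst case is a Poisson distribution when $t$ is somewhat less than one standard deviation, and a reflected Poisson distribution when $t$ is somewhat more. Let $G_a$ denote a gamma random variable with density $y^{a-1}e^{-y}/\Gamma(a)$.

\begin{theorem}\label{tmain}
Let $X$ be a bounded sum with variance $v > 0$.
\begin{enumerate}
\item If $t \ge -\frac23$ and $v \ge (t+1)(t+2)$, then
\[\Pr[X > E[X]+t] \ge \Pr[G_{v+t+1} \le v].\]
If $v+t$ is an integer, then the right-hand side equals $\Pr[\Poi(v) > v+t]$.
\item If $t > 4$ and $t < v \le t(t-3)$, then
\[\Pr[X > E[X]+t] \ge \Pr[G_{v-t} > v].\]
If $v-t$ is an integer, then the right-hand side equals $\Pr[\Poi(v) < v-t]$.
\end{enumerate}
In the two integral cases, the bound is the infimum of $\Pr[X > E[X]+t]$ over all bounded sums with variance $v$. For $t \ge v$, this infimum is zero.
\end{theorem}

The only values $t \ge 0$ not covered lie strictly between $\sqrt{v+1/4}-\frac32$ and $\sqrt{v+9/4}+\frac32$. This interval has length less than four, and inside it one can use the bound for its right endpoint. We obtain the following counterpart of Theorem~\ref{tdoerr} for arbitrary bounded sums.

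\begin{corollary}\label{cmain}
Let $X$ be a bounded sum with variance $v$.
\begin{enumerate}
\item If $v \ge 2$, then $\Pr[X > E[X]] \ge 1-5e^{-2} > 0.3233$ and
\[\Pr[X > E[X]] > \frac12 - \frac{2}{3\sqrt{2\pi v}} > \frac12 - \frac{0.266}{\sqrt v}.\]
\item If $v \ge 6$, then $\Pr[X > E[X]+1] \ge \Pr[\Poi(6) \ge 8] > 0.2560$.
\item If $t > 4$ and $t+1 \le v \le t(t-3)$, then
\[\Pr[X > E[X]+t] \ge \frac{\sqrt{v-t}}{3v}\exp\Big(-\frac{t^2}{2v-t}\Big).\]
\end{enumerate}
The constants $1-5e^{-2}$, $\frac{2}{3\sqrt{2\pi}}$, and $\Pr[\Poi(6)\ge 8]$ cannot be improved.
\end{corollary}

For $t=0$ and $v<2$, we do not determine the infimum. Applying Corollary~\ref{cmain}~(a) to the sum of $\ell = \lceil 2/v\rceil$ independent copies of $X$ gives $\Pr[X > E[X]] \ge 1-(5e^{-2})^{1/\ell}$. We expect the infimum for $v=1$ to be $1-\frac2e$, but our proof does not reach this case.

Our proof uses no normal approximation. We regard a sum that violates the claimed bound by as much as possible. The first-order conditions for this extremal problem tell us exactly how much each summand influences the event $X > E[X]+t$. These influences control how fast the probability of the event changes under exponential tilting. Integrating over the tilting parameter gives bounds that can be compared with gamma integrals.

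Several ingredients are classical. First-order conditions were used for Bernoulli sums by Hoeffding~\cite{Hoeffding}. Tilting is Cram\'er's method, and writing a derivative as a sum of influences is the idea of the Margulis--Russo formula~\cite{Russo}. In the binomial case, the integrated formula is the beta integral used in~\cite{RT}. Poisson tails are familiar from \emph{upper} bounds on tail probabilities~\cite{Bentkus}, and the number $\frac{2}{3\sqrt{2\pi}}$ from asymptotic forms of the Berry--Esseen theorem~\cite{Prawitz}.

\section{Preliminaries}

Throughout, the variables $\theta \in \R$, $x > 0$, and $u > -1$ are linked by $x = e^\theta = 1+u$. We regard a function of one of them also as a function of the others. We put
\[\psi = \sinh\theta-\theta = \tfrac12\big(x-\tfrac1x\big)-\ln x.\]
Saying that a quantity \emph{has the sign of $\theta$} allows it to be zero.

\subsection*{The Gamma Distribution}

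Let $v>0$ and $h \ne 0$ be such that $a := v+h > 0$. Put
\[Y = \frac{G_a}{v},\quad \pi_- = \Pr[Y<1],\quad \pi_+ = \Pr[Y>1],\quad p = \frac{v^{a-1}e^{-v}}{\Gamma(a)},\quad \beta = \frac vh-h+1.\]
Then $Y$ has density $pv\,x^{a-1}e^{-vu}$. For a function $f$ of $x$, we write $E[f]$, $E_-[f]$, and $E_+[f]$ for the expectation of $f(Y)$ and its conditional expectations given $Y<1$ and $Y>1$. We also write
\[\avg f = \tfrac1p \Cov[f(Y),\mathbf 1_{Y>1}] = \tfrac{\pi_-\pi_+}{p}\,(E_+[f]-E_-[f]).\]
Let $Lf = xf'(x)+(a-vx)f(x)$ be the usual Stein operator of $Y$. Integration by parts gives
\begin{equation}\label{estein}
\avg{Lf} = -vf(1),
\end{equation}
provided that $Lf(Y)$ is integrable and $x^ae^{-vx}f(x)$ vanishes at $0$ and $\infty$. Taking $f=1$, $f=x$, and, if $a>1$, $f=1/x$, we obtain
\begin{equation}\label{emoments}
\avg x = 1,\qquad \avg{x^2} = 2+\frac{h+1}{v},\qquad \avg{1/x} = -\frac{v}{a-1}.
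\end{equation}

For $\eps \in \R$, define
\begin{align*}
b_\eps &= 1-\tfrac ha(1+\eps), \qquad k_\eps = (b_\eps-x)/u^2,\\
N_\eps &= 2(1+\eps)x+(\beta-\eps h)u+(\beta+\eps v)u^2.
\end{align*}
Note that $b_0 = v/a$ and $N_0 = x(2+\beta u)$. Differentiating $k_\eps$ shows that
\begin{equation}\label{eLk}
Lk_\eps = v+\frac ha\,\frac{N_\eps}{u^3}.
\end{equation}
We have $x\psi/u^3 = \int_0^1 \frac{s(1-s)}{1+su}\,ds$. For $\gamma \ge 2$, let
\[W_\gamma = \frac{3x(2+\gamma u)\psi}{u^3} = 3\int_0^1 s(1-s)\,\frac{2+\gamma u}{1+su}\,ds.\]
In particular, $W_2 = 6x^2\psi/u^3$, and $W_\beta = 3N_0\psi/u^3$ when $\beta \ge 2$.

\begin{lemma}\label{lW}
Let $\gamma \ge 2$.
\begin{enumerate}
\item $W_\gamma$ is increasing and concave in $x$, and it equals $1$ at $x=1$. Moreover, $W_2 \le \frac{1+x}2$ and $3x(1+x)\psi/u^3 \ge 1$.
\item With $j = \frac{5\gamma-6}{10\gamma-10} \in [\frac25,\frac12]$, we have
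\[\frac{\gamma-1}{2}\Big(1+j\,\frac{h+1}{2v}\Big)^{-2} \le \avg{W_\gamma} \le \frac{3\gamma}2-2.\]
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative $W_\gamma' = \int_0^1 3s(1-s)(\gamma-2s)(1+su)^{-2}\,ds$ is positive, decreasing, and convex. The weight $3s(1-s)(\gamma-2s)$ has total mass $\frac{\gamma-1}2$ and barycenter $j$. The bound on $W_2$ is its tangent at $x=1$. By Jensen's inequality, $x\psi/u^3 \ge \frac16(1+\frac u2)^{-1}$, which completes (a). In the same way, $W_\gamma' \ge \frac{\gamma-1}2(1+ju)^{-2}$.

We have $\avg{W_\gamma} = \int_0^\infty W_\gamma'(y)\,\frac1p\Cov[\mathbf 1_{Y>y},\mathbf 1_{Y>1}]\,dy$. The kernel in this integral is non-negative. By~\eqref{emoments}, it is a probability density with mean $1+\frac{h+1}{2v}$. So Jensen's inequality gives the lower bound in (b).

The concave function $W_\gamma-1-(\frac{3\gamma}2-2)u$ vanishes at $x=0$ and $x=1$. It is therefore non-negative for $x<1$ and non-positive for $x>1$. Since $\avg u=1$, the upper bound follows.
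\end{proof}

When $\beta \ge 2$, we use the further abbreviations
\[m = \avg{W_\beta},\qquad \eps_0 = -\frac{2m}{3v},\qquad c_0 = \frac{ph}{2a}(1+\eps_0).\]
Then $pb_{\eps_0} = p-2c_0$, and Lemma~\ref{lW}~(b) gives
\begin{equation}\label{eeps}
-\big(\beta-\tfrac43\big)/v \le \eps_0 \le 0.
\end{equation}

\begin{lemma}\label{lder}
Regard $\pi_-$ as a function of $(v,h)$. If $\beta \ge 2$, then $\partial_v\pi_- = c_0$ and $\partial_h\pi_- = c_0-p$.
\end{lemma}

\begin{proof}
Differentiating under the integral gives $\partial_h\pi_- = -p\avg{\ln x}$ and $\partial_v\pi_- = p-p\avg{\ln x}$. Let $f = \psi k_0+\frac{v}{2a}(\frac1x-1)$. This function vanishes at $x=1$, is bounded for $x\to\infty$, and is $O(|\ln x|)$ for $x\to0$. From $x\psi'(x) = \frac{u^2}{2x}$ and~\eqref{eLk}, we compute
\begin{align*}
Lf &= \frac{v/a-x}{2x}+v\psi+\frac{h}{3a}W_\beta+\frac{v}{2a}\Big(\frac{a-1}{x}-a-v+vx\Big)\\
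&= \frac{h}{3a}W_\beta-v\ln x+\frac{v(a+v)}{2a}\,u-\frac12.
\end{align*}
By~\eqref{estein}, $\avg{\ln x} = \frac{a+v}{2a}+\frac{hm}{3av} = 1-c_0/p$.
\end{proof}

We shall also use the following known fact.

\begin{theorem}[Pinelis~\cite{PinGamma}]\label{tpinelis}
For each $h \ge \frac13$, the probability $\Pr[G_a > a-h]$ is non-increasing in $a>0$.
\end{theorem}

Hence for $h \ge \frac13$ we have $\partial_v\pi_- \ge 0$. Since $\pi_-\to\frac12$ for $v \to\infty$, we also have $\pi_- \le \frac12$.

\subsection*{The Cumulant Generating Function}

Let $X$ be a bounded sum with variance $v>0$. Put $S_i = X_i-E[X_i]$, $S = \sum_i S_i$, and $K(\theta) = \ln E[e^{\theta S}]$. We denote by $\Pr_\theta$ the tilted measure with density $e^{\theta S-K(\theta)}$. Under it, the $S_i$ are still independent. We measure the distance from the Poisson case by
\[Z = v(e^\theta-1-\theta)-K,\qquad \eta = \frac{Z'(\theta)}{2(\cosh\theta-1)}\quad(\theta\ne0),\qquad \delta = v-K'''(0).\]
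The definition of $\eta$ can be rewritten as
\begin{equation}\label{eeta}
K' = (v-\eta)(x-1)+\eta\big(1-\tfrac1x\big).
\end{equation}

\begin{lemma}\label{lK}
We have $0 \le \eta \le v$, $0 \le \delta \le 2v$, $K \ge v(|\theta|-1)$, and $\lim_{\theta\to\infty}K' \ge v$. The function $2\eta-\delta$ has the sign of $\theta$. The function $\varphi := (e^Z-1)/u^3$ satisfies
\[0 \le \varphi \le \delta\psi/u^3 \text{ for } x<1, \qquad \varphi \ge \delta\psi/u^3 \text{ for } x>1.\]
\end{lemma}

\begin{proof}
Under $\Pr_\theta$, each $S_i$ differs from its mean by at most one. Hence $|K'''| \le K''$ and $K'''' \le K''$. The first inequality gives $0 \le\delta\le 2v$ and $ve^{-|\theta|} \le K'' \le ve^{|\theta|}$. By integration, we get the claims on $K$ and $K'$, as well as $v(1-\frac1x) \le K' \le v(x-1)$. The latter means that $0 \le \eta \le v$.

The function $\Delta = Z''-\delta\sinh\theta$ satisfies $\Delta(0) = \Delta'(0) = 0$ and $\Delta''-\Delta = K''-K''''$. Hence
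\[\Delta(\theta) = \int_0^\theta \sinh(\theta-s)\,(K''-K'''')(s)\,ds \ge 0\]
for all $\theta$. So $\int_0^\theta\Delta = (2\eta-\delta)(\cosh\theta-1)$ has the sign of $\theta$. One more integration gives $Z \ge \delta\psi$, and thus $e^Z-1 \ge \delta\psi$. Finally, $Z$ has the sign of $\theta$ because $\eta \ge 0$.
\end{proof}

For $-v < h < v+1$ and $A,B \in \R$, define
\[F_\pm(A,B) = \int_{\pm\theta>0} e^{h\theta-K}\big(A(v-\eta)+B\eta e^{-\theta}\big)\,d\theta.\]
Since $K'$ is bounded, \eqref{eeta} gives $\eta = O(e^\theta)$ for $\theta\to-\infty$ and $v-\eta = O(e^{-\theta})$ for $\theta\to\infty$. By Lemma~\ref{lK}, the integrals converge and are non-decreasing in $A$ and in $B$.

Also $n-X$ is a bounded sum with variance $v$. Passing to it replaces $K(\theta)$ by $K(-\theta)$ and $\eta(\theta)$ by $v-\eta(-\theta)$. Consequently, if $\tilde F_\pm$ denotes the integrals for $n-X$ with parameter $1-h$, then
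\begin{equation}\label{emirror}
F_\pm(A,B) = \tilde F_\mp(B,A).
\end{equation}

\section{Proofs of Our Results}

We first show that a worst counterexample satisfies a stationarity condition, and that for stationary sums the integrals $F_\pm$ bound the tail probability. We then compare $F_\pm$ with $\pi_\pm$.

Suppose that all $X_i$ have finite support. We call $X$ \emph{$(\lambda,c)$-stationary at $t$} if for all $i$ and all $y>y'$ in the support of $S_i$,
\begin{equation}\label{estat}
\Pr[t-y < S-S_i \le t-y'] = (y-y')\big(\lambda+c(y+y')\big).
\end{equation}

\begin{lemma}\label{lmin}
Let $\mathcal D \subseteq (0,\infty)\times\R$ be closed in $\R^2$ and let $\alpha$ be continuous on $\mathcal D$. Call $(X,t)$ a counterexample if $X$ is a bounded sum with variance $v$, $(v,t) \in \mathcal D$, and $\Pr[S>t] < \alpha(v,t)$. If there is a counterexample, then there is one with finitely supported summands for which the following holds, provided that $\alpha$ is smooth in a neighborhood of $(v,t)$ in $\R^2$.
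\begin{enumerate}
\item If $(v,t)$ is an interior point of $\mathcal D$, then $X$ is $(-\partial_t\alpha,\partial_v\alpha)$-stationary at $t$.
\item If near $(v,t)$ the set $\mathcal D$ is the half-plane $\{(v',t') \mid t' \ge t\}$, then $X$ is $(-\partial_t\alpha-\mu,\partial_v\alpha)$-stationary at $t$ for some $\mu \ge 0$.
\item If near $(v,t)$ the set $\mathcal D$ is a smooth curve $v = g(t)$ with $g' \ge 1$, then $X$ is $(-\partial_t\alpha+\mu g'(t),\partial_v\alpha+\mu)$-stationary at $t$ for some $\mu \in \R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a counterexample and fix $\tau = E[X]+t$. The mean of a bounded random vector lies in the convex hull of its range. So for $i=1,\dots,n$ in turn, we can replace the law of $X_i$ by a finitely supported one that gives the same integrals to the functions $y$, $y^2$, and $\Pr[X-X_i > \tau-y]$. This changes none of $E[X]$, $v$, and $\Pr[X>\tau]$.

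Now keep $\tau$ and these finite sets fixed, let the probabilities vary, and put $t = \tau-E[X]$. By compactness, $\Pr[X>\tau]-\alpha(v,t)$ attains a negative minimum subject to $(v,t) \in \mathcal D$. Take a minimizer. Moving mass between the points $y'<y$ of the support of $S_i$ is possible in both directions. Moving it from $y'$ to $y$ changes $\Pr[X>\tau]$ at the rate given by the left-hand side of~\eqref{estat}. It changes $v$ at rate $y^2-y'^2$ and $t$ at rate $-(y-y')$.

The claims are now the Lagrange conditions, and we only have to check that the constraints have non-zero gradient. Some $S_i$ has support points $y'<0<y$, and for these $y+y'>-1$. The corresponding move changes $t$ at a non-zero rate, and it changes $v-g(t)$ at rate $(y-y')(y+y'+g'(t))>0$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lflux}
Let $X$ be $(\lambda,c)$-stationary at $t$, where $-v-1<t<v$. Let $h = t+1$.
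\begin{enumerate}
\item If $A \ge \lambda+c$, $B \ge \lambda-c$, and $A \ge B$, then $\Pr[S \le t] \le F_+(A,B)$.
\item If $c \ge 0$, then $\Pr[S>t] \ge F_-(\lambda+c,\lambda-c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D(\theta) = \frac{d}{d\theta}\Pr_\theta[S>t] = \sum_i\Cov_\theta[S_i,\mathbf 1_{S>t}]$. Since $\max S = \lim_{\theta\to\infty}K' \ge v>t$, we have
\[\Pr[S \le t] = \int_0^\infty D\,d\theta \qquad\text{and}\qquad \Pr[S>t] \ge \int_{-\infty}^0 D\,d\theta.\]
Below, sums without index range over all triples $(i,y,y')$ with $y>y'$ in the support of $S_i$. For such a triple, let $M_i = E[e^{\theta S_i}]$ and
\begin{gather*}
d = y-y' \in (0,1],\qquad s = y+y',\qquad q = 1-e^{-\theta d},\\
\omega = \Pr[S_i=y]\Pr[S_i=y']\,d\,e^{\theta y}/M_i.
\end{gather*}
By independence,
\[D = \sum \Pr\nolimits_\theta[S_i=y]\,\Pr\nolimits_\theta[S_i=y']\;d\;\Pr\nolimits_\theta[t-y<S-S_i\le t-y'].\]
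On the last event, $e^{\theta(S-S_i)}$ is at most $e^{\theta(t-y')}$ if $\theta>0$ and at least this if $\theta<0$. With~\eqref{estat}, we see that
\begin{equation}\label{eD}
e^{t\theta-K}\sum\omega d(\lambda+cs)-D \quad\text{has the sign of }\theta.
\end{equation}

We claim that
\begin{equation}\label{epairs}
K' = \sum\omega q,\qquad 2v = \sum\omega\big(d(2-q)-sq\big).
\end{equation}
Indeed, for fixed $i$ the sums of $M_i\omega q$, $M_i\omega d(2-q)$, and $M_i\omega sq$ are $E[S_ie^{\theta S_i}]$, $E[S_i^2e^{\theta S_i}]+E[S_i^2]M_i$, and $E[S_i^2e^{\theta S_i}]-E[S_i^2]M_i$, respectively.

Let $Q = 1-e^{-\theta}$. By~\eqref{eeta},
\[(v-\eta)x+\eta = \frac{K'}{Q},\qquad (v-\eta)x-\eta = \frac{K'\coth(\theta/2)-2v}{Q}.\]
Put $H = (\lambda+c)(v-\eta)x+(\lambda-c)\eta$, so that $e^{t\theta-K}H$ is the integrand of $F_\pm(\lambda+c,\lambda-c)$. Using~\eqref{epairs} and $2-q = q\coth(\theta d/2)$, we obtain
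\[H = \sum\omega\,\frac qQ\Big(\lambda+cs+c\big(\coth\tfrac\theta2-d\coth\tfrac{\theta d}2\big)\Big).\]
Here $q/Q>0$, and $\lambda+cs \ge 0$ by~\eqref{estat}. Since $d \le 1$, both $q/Q-d$ and $\coth\frac\theta2-d\coth\frac{\theta d}2$ have the sign of $\theta$. So for $c \ge 0$, also $H-\sum\omega d(\lambda+cs)$ has the sign of $\theta$. Together with~\eqref{eD}, this proves (b), and (a) for $c \ge 0$.

Now let $c<0$ and $\theta>0$. Let $S_i'$ be an independent copy of $S_i$. Since $1+S_i' \ge 0$ and $ye^{\theta y} \ge y$,
\[E\big[(S_i-S_i')_+^2(1+S_i+S_i')e^{\theta S_i}\big] \ge E\big[(S_i-S_i')_+^2\,S_i\big] \ge 0.\]
The last step holds because the expectation is the covariance of two non-decreasing functions of $S_i$. Hence $\sum\omega d(1+s) \ge 0$, and therefore
\[0 \le \sum\omega d(\lambda+cs) \le (\lambda-c)\sum\omega d \le (\lambda-c)K'/Q.\]
By~\eqref{eD}, $\Pr[S\le t] \le F_+(\lambda-c,\lambda-c) \le F_+(A,B)$.
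\end{proof}

To compare $F_\pm$ with the gamma distribution, we define $T_\pm(\eps) = E_\pm[\varphi N_\eps]$.

\begin{lemma}\label{lcomp}
Let $-v<h<v+1$ and $h \neq 0$. Then for all $\eps\in\R$,
\begin{equation}\label{eF}
F_\pm(1,b_\eps) = \frac{\pi_\pm}{p}\Big(1-\frac{h}{av}\,T_\pm(\eps)\Big).
\end{equation}
Assume further that $\beta \ge 2$ and $\eps_0 \ge -1$. Let $\eps_1 = \frac{2}{3v}(a-1)_+\avg{W_2}$. Then:
\begin{enumerate}
\item $T_+(\eps_0) \ge 0$.
\item $T_-(0) \le \frac{2v}3E_-[(W_\beta)_+]$.
\item If $a>1$, then $T_-(\eps_1) \le \frac{2v}3\big(E[W_2]+\avg{W_2}\big)$.
\item If $\beta-2 \ge \eps_0(2+h)$, then $T_-(\eps) \le T_+(\eps)$ for all $\eps \in [\eps_0,\eps_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho = x^ae^{-vu}$, so that $pv\rho$ is the density of $\ln Y$. We have $e^{h\theta-K} = \rho e^Z$ and $Z'(\theta) = \eta u^2/x$. Hence the integrand of $F_\pm(1,b_\eps)$ is $\rho e^Z(v+k_\eps Z')$. Since $\frac{d}{d\theta}(\rho k_\eps) = \rho Lk_\eps$, integration by parts gives
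\[F_\pm(1,b_\eps) = \int_{\pm\theta>0}\rho\,\big(v+(e^Z-1)(v-Lk_\eps)\big)\,d\theta.\]
The boundary term $\rho k_\eps(e^Z-1)$ vanishes at $\theta=0$ because $Z = O(\theta^3)$. It vanishes at $\pm\infty$ because $K \ge v(|\theta|-1)$ and $-v<h<v+1$. Now~\eqref{eLk} yields~\eqref{eF}. Comparing the coefficients of $\eps$ in~\eqref{eF} and in the definition of $F_\pm$, we also find
\begin{equation}\label{eT}
T_\pm(\eps) = T_\pm(0)+\eps E_\pm[\eta e^Z/x].
\end{equation}

By~\eqref{eeps}, $\beta-\eps_0h \ge \beta+\eps_0v \ge 0$. So $N_{\eps_0} \ge 0$ for $x>1$, which shows (a). Part (b) follows from $0 \le \varphi \le 2v\psi/u^3$ for $x<1$.

Next, let $f = \frac13W_2+\frac{\eps_1}{2x}$. Both $N_0-2x^2 = (\beta-2)xu$ and $2\eta e^Z-\delta$ have the sign of $\theta$. By Lemma~\ref{lK} and~\eqref{eT},
\[T_-(\eps_1) \le \delta E_-[f] \qquad\text{and}\qquad T_+(\eps_1) \ge \delta E_+[f].\]
If $a \le 1$, then $f = \frac13W_2$ is increasing. If $a>1$, then $\avg f = 0$ by~\eqref{emoments}, and $E[1/x] = \frac v{a-1}$ gives $E_-[f] = E_+[f] = E[f] = \frac13(E[W_2]+\avg{W_2})$. This proves (c), and (d) for $\eps = \eps_1$.

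As $T_\pm$ are affine in $\eps$, it remains to show (d) for $\eps = \eps_0$. We have
\begin{align*}
N_\eps-2(1+\eps)x^2 &= u\big[\beta-2-\eps(2+h)+(\beta-2+\eps(v-2))u\big],\\
N_\eps-(1+\eps)x(1+x) &= u\big[\beta-1-\eps(1+h)+(\beta-1+\eps(v-1))u\big].
\end{align*}
The first square bracket is non-negative at $u=0$ by assumption, and it equals $-\eps a \ge 0$ at $u=-1$. So $N_\eps \le 2(1+\eps)x^2$ for $x<1$. In the second bracket, the constant term exceeds that of the first by $1+\eps \ge 0$, and the coefficient of $u$ is positive by~\eqref{eeps}. So $N_\eps \ge (1+\eps)x(1+x)$ for $x>1$. Lemmas~\ref{lW}~(a) and~\ref{lK} now give $T_-(\eps_0) \le \frac\delta3(1+\eps_0) \le T_+(\eps_0)$.
\end{proof}

\subsection*{Deviations Below One Standard Deviation}

\begin{proof}[Proof of the inequality in Theorem~\ref{tmain}~(a)]
Let $h = t+1$, $\alpha = \pi_-$, and $P = \Pr[S>t]$. Our assumptions read $h \ge \frac13$ and $v \ge h(h+1)$, so $\beta \ge 2$. By Lemma~\ref{lder} and Theorem~\ref{tpinelis}, $c_0 \ge 0$, that is, $\eps_0 \ge -1$.

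To a $(\lambda,c)$-stationary sum we assign the pair $(A,B) = (\lambda+c,\lambda-c)$. By Lemma~\ref{lder}, the pair belonging to $(-\partial_t\alpha,\partial_v\alpha)$ is $(A_0,B_0) = (p,pb_{\eps_0})$, and $A_0 \ge B_0$. If $A \le A_0$ and $B \le B_0$, then Lemmas~\ref{lflux}~(a) and~\ref{lcomp}~(a) give
\begin{equation}\label{eeasy}
1-P \le F_+(A_0,B_0) = \pi_+\big(1-\tfrac{h}{av}T_+(\eps_0)\big) \le \pi_+,
\end{equation}
so the sum is not a counterexample. Applying Lemma~\ref{lmin}~(a) and~(b) to the whole parameter region, we see that it suffices to prove the claim on the curve $v = h(h+1)$, $h \ge \frac13$.

At the endpoint $h = \frac13$, we have $t = -\frac23$ and $v = \frac49$. Here Cantelli's inequality gives $P \ge \frac{t^2}{t^2+v} = \frac12 \ge \pi_-$. So if there is a counterexample on the curve, then by Lemma~\ref{lmin}~(c) there is a stationary one with
\[(A,B) = (A_0,B_0)+\mu(2h+2,2h).\]
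By~\eqref{eeasy}, $\mu>0$. Hence $c>0$, and both parts of Lemma~\ref{lflux} apply to $(A,B)$.

On the curve we have $\beta = 2$ and $a = h(h+2)$, and Lemma~\ref{lW}~(b) gives
\begin{equation}\label{em}
\frac12\Big(\frac{5h}{5h+1}\Big)^2 \le m \le 1.
\end{equation}
Write $B = Ab_\eps$ and $R = -(h+1)\eps_0 = \frac{2m}{3h}$. Eliminating $\mu$, we find
\[A = p\,\frac{1+R}{1-(h+1)\eps}.\]
As $\mu$ grows from $0$ to $\infty$, both $A$ and $B$ increase, and $\eps$ increases from $\eps_0$ to $\frac1{h+1}$.

If $\eps \le \eps_1$, then Lemma~\ref{lcomp}~(d) gives
\[\frac{P}{\pi_-} \ge \frac{F_-(A,B)}{\pi_-} \ge \frac{F_+(A,B)}{\pi_+} \ge \frac{1-P}{\pi_+},\]
and thus $P \ge \pi_-$. So let $\eps>\eps_1$. By the monotonicity of $F_-$, we have for each $\eps' \in \{0,\eps_1\}$ that
\begin{equation}\label{etodo}
\frac P{\pi_-} \ge \frac{1+R}{1-(h+1)\eps'}\Big(1-\frac{T_-(\eps')}{(h+2)v}\Big).
\end{equation}
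We show that for one of the two choices the right-hand side is at least one.

For $\frac13 \le h \le \frac45$, we take $\eps' = 0$. Given $Y<1$, the density of $Y$ is $x^{a-1}$ times a decreasing function. Hence $E_-[x] \le \frac a{a+1} = 1-(h+1)^{-2}$ and $E_-[W_2] \le 1-\frac12(h+1)^{-2} \le \frac67$. By Lemma~\ref{lcomp}~(b), the right-hand side of~\eqref{etodo} is at least $(1+R)(1-\frac{4}{7h+14})$. So we need $R \ge \frac4{7h+10}$. By~\eqref{em}, this follows from $125h^2-130h+12 \le 0$, which holds at both ends of the interval and hence throughout.

For $h \ge \frac45$, we have $a>1$ and take $\eps' = \eps_1 = \frac{(a-1)R}{h+1}$. Here $E[W_2] \le \frac12(1+\frac av) \le \frac{23}{18}$. By Lemma~\ref{lcomp}~(c), it suffices to show
\[(1+R)\,\frac{2(\frac{23}{18}+m)}{3(h+2)} \le aR = \frac23(h+2)m.\]
Since $R \le \frac56m$, this follows from $(1+\frac56m)(1+\frac{23}{18m}) \le (h+2)^2$. By~\eqref{em}, $m \in [\frac8{25},1]$. The left-hand side is convex in $m$ and less than $7$ at both ends of this interval, whereas $(h+2)^2>7$.

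Thus $P \ge \pi_-$ in all cases, and there is no counterexample.
\end{proof}

\subsection*{Deviations Above One Standard Deviation}

\begin{proof}[Proof of the inequality in Theorem~\ref{tmain}~(b)]
Again let $P = \Pr[S>t]$. In this proof $h = -t$, and $F_\pm$ and $T_\pm$ refer to the reflected sum $n-X$. To a $(\lambda,c)$-stationary sum $X$ we now assign the pair $(A,B) = (\lambda-c,\lambda+c)$. By~\eqref{emirror}, Lemma~\ref{lflux} takes the form
\begin{align}
1-P &\le F_-(A',B') &&\text{if } A' \ge A,\ B' \ge B, \text{ and } B' \ge A',\label{eup}\\
P &\ge F_+(A,B) &&\text{if } B \ge A.\label{elow}
\end{align}

Let $\mathcal D = \{(v,t) \mid t \ge 4,\ t \le v \le t(t-3)\}$ and $\alpha = \pi_+$. We extend $\alpha$ continuously by zero to the line $v=t$, where there are no counterexamples. Off this line, $\beta = t+1-\frac vt$ satisfies $4 \le \beta<v$. So $\eps_0 \ge -1$ by~\eqref{eeps}, and $c_0 \le 0$.

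By Lemma~\ref{lder}, $(-\partial_t\alpha,\partial_v\alpha) = (p-c_0,-c_0)$. The corresponding pair is again $(A_0,B_0) = (p,pb_{\eps_0})$, now with $B_0 \ge A_0$. If $A \ge A_0$, $B \ge B_0$, and $B \ge A$, then~\eqref{elow} and Lemma~\ref{lcomp}~(a) give
\begin{equation}\label{eeasy2}
P \ge F_+(A_0,B_0) = \pi_+\big(1+\tfrac{t}{av}T_+(\eps_0)\big) \ge \pi_+.
\end{equation}
By Lemma~\ref{lmin}~(a), it therefore suffices to prove the claim on the curve $v = t(t-3)$, $t \ge 4$. If there is a counterexample on this curve, then by Lemma~\ref{lmin}~(c) there is a stationary one with $t>4$ and
\[(A,B) = (A_0,B_0)+\mu(2t-4,2t-2).\]
By~\eqref{eeasy2}, $\mu<0$.

On the curve we have $\beta = 4$ and $a = t(t-4)$. Since $h+1<0$, Lemma~\ref{lW}~(b) gives $\frac32 \le m \le 4$ and $\avg{W_2} \ge \frac12$. Put
\[r = t-3,\qquad \kappa = \frac{t-2}2,\qquad R = -\kappa\eps_0 = \frac{m(t-2)}{3v},\qquad \eps' = \frac{(a-1)_+}{3v} \le \eps_1.\]
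From $\frac{t-2}v<\frac12$ we get $R<\frac23$. In particular, $\eps_0(2+h) = 2R<\beta-2$, so Lemma~\ref{lcomp}~(d) applies. As long as $A>0$, we can write $B = Ab_\eps$, and eliminating $\mu$ gives
\[A = p\,\frac{1-R}{1+\kappa\eps}.\]
As $A$ decreases from $p$ to $0$, the parameter $\eps$ increases from $\eps_0$ to $\infty$, and we have $B \ge A$.

If $A>0$ and $\eps \le \eps'$, then \eqref{eup}, \eqref{elow}, and Lemma~\ref{lcomp}~(d) give
\[\frac P{\pi_+} \ge \frac{F_+(A,B)}{\pi_+} \ge \frac{F_-(A,B)}{\pi_-} \ge \frac{1-P}{\pi_-},\]
and thus $P \ge \pi_+$. Otherwise, we apply~\eqref{eup} to the point of the line that has parameter $\eps'$. Since $b_{\eps'} = (1+\eps'/r)b_0$, the monotonicity of $F_-$ and~\eqref{eF} yield
\begin{equation}\label{etodo2}
\frac{1-P}{\pi_-} \le (1-R)\,\frac{1+\eps'/r}{1+\kappa\eps'}\Big(1+\frac{t}{av}T_-(0)\Big).
\end{equation}
It remains to show that the right-hand side is at most one.

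We start with the last factor. The function $W_4 = \frac{2x-1}xW_2$ is negative for $x<\frac12$. For $\frac12 \le x \le 1$, we have $W_4 \le \frac{(2x-1)(1+x)}{2x} \le \frac98x^2$, because
\[9x^3-8x^2-4x+4 = (9x+6)\big(x-\tfrac79\big)^2+\tfrac{10-3x}{27}>0.\]
Further, $E_-[x^2] \le E[x^2] = \frac{a(a+1)}{v^2}$ and $\frac{a+1}v = 1-\frac{t-1}{tr} \le 1-\frac3{4r}$. So Lemma~\ref{lcomp}~(b) gives
\[\frac t{av}T_-(0) \le \frac3{4r}\cdot\frac{a+1}v \le \frac3{4r}\Big(1-\frac3{4r}\Big) \le \frac14.\]
With $C = \frac54(1-R)$, it now suffices to show
\begin{equation}\label{elast}
C-1 \le \eps'(\kappa-C/r).
\end{equation}

For $4<t \le \frac{14}3$, we have $\frac{t-1}{2v} \ge \frac15$ and $\frac{t-2}{3v} \ge \frac4{35}$. Lemma~\ref{lW}~(b) gives $m \ge \frac32(\frac{25}{23})^2>\frac74$. Hence $R \ge \frac15$ and $C \le 1$. Since $\kappa,r \ge 1$, \eqref{elast} follows.

For $t \ge \frac{14}3$, we have $a>1$, and $m \ge \frac32$ gives
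\[C-1 \le \frac{2t^2-11t+10}{8v} = \frac{2(a-1)-3a/t}{8v} \le \eps'\cdot\frac38\Big(2-\frac3t\Big).\]
On the other hand, $\kappa-C/r \ge \frac{t-2}2-\frac5{4(t-3)}$, which is increasing in $t$. For $t \le 5$, we conclude from $\frac38(2-\frac3t) \le \frac{21}{40}<\frac7{12} \le \kappa-C/r$. For $t \ge 5$, we conclude from $\frac38(2-\frac3t)<\frac34<\frac78 \le \kappa-C/r$.

Hence~\eqref{etodo2} gives $P \ge \pi_+$, and there is no counterexample.
\end{proof}

\subsection*{Optimality and Explicit Bounds}

\begin{proof}[Proof of the remaining claims of Theorem~\ref{tmain}]
For positive integers $a$, it is well known that $\Pr[G_a \le v] = \Pr[\Poi(v) \ge a]$. This gives the two Poisson expressions.

Let $v+t$ be an integer. Take $X \sim \Bin(n,q)$, where $q$ is the smaller root of $nq(1-q) = v$. Then $E[X]$ tends to $v$ from above as $n\to\infty$. For large $n$, the event $X>E[X]+t$ is thus the event $X \ge v+t+1$. Its probability tends to $\Pr[\Poi(v)>v+t]$.

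Now take $X = n-U+U'$ with independent $U \sim \Bin(n,\frac vn)$ and $U' \sim \Bin(1,q)$, where $q$ is the smaller root of $q(1-q) = v^2/n$. This is a bounded sum with variance $v$. We have $X>E[X]+t$ if and only if $U-U'<v-t-q$. Since $q$ tends to zero from above, the probability of this event tends to $\Pr[\Poi(v)<v-t]$. For $t \ge v$, this limit is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cmain}]
By Theorem~\ref{tpinelis}, the bound in Theorem~\ref{tmain}~(a) is non-decreasing in $v$. Evaluating it at $(v,t) = (2,0)$ and $(v,t) = (6,1)$ gives the first claim of (a) and claim (b), together with their optimality.

For $t=0$, we have $h=1$ and $\beta = v$. For $v \ge 2$, Lemma~\ref{lW}~(b) gives $m \ge \frac{v-1}2(1+\frac1{2v})^{-2} \ge \frac{v-2}2$. By Lemma~\ref{lder} and Stirling's formula,
\[\partial_v\pi_- = \frac{p}{2(v+1)}\Big(1-\frac{2m}{3v}\Big) \le \frac p{3v}<\frac1{3\sqrt{2\pi}\,v^{3/2}}.\]
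Integrating from $v$ to $\infty$ shows that $\frac12-\pi_-<\frac2{3\sqrt{2\pi v}}$. The constant is optimal because for integers $k\to\infty$ we have Ramanujan's expansion $\Pr[\Poi(k)>k] = \frac12-(\frac23+o(1))/\sqrt{2\pi k}$, see~\cite{Choi}.

For (c), let $a = v-t \ge 1$. By Stirling's formula,
\[\Pr[G_a>v] \ge \frac{v^{a-1}e^{-v}}{\Gamma(a)} \ge \frac{\sqrt a}{\sqrt{2\pi}\,e^{1/12}\,v}\exp\Big(-t+a\ln\frac va\Big).\]
The claim follows from $\sqrt{2\pi}\,e^{1/12}<3$ and $\ln\frac va \ge \frac{2t}{2v-t}$.
\end{proof}

\end{document}
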